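# Prediction-Powered Regression Without Pairing: Minimax Rates When Labels and Pseudo-Labels Are Never Observed Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonparametric regression from a small sample with responses and a large sample with pseudo-labels, when no observation carries both. The calibration function relating the two is then unidentified. Our method, regress-then-calibrate (RTC), first regresses functions of the pseudo-label on the covariates, and then combines the fits using the responses. In the Hölder model of Su, Zhou and Huang (2026), we show that the unpaired and paired minimax risks have the same order, with no logarithmic gap. The same rate holds for pseudo-labels that are conditionally independent of the response, provided some smooth function of the covariates and pseudo-label has the correct conditional mean. Under a bounded design density, we determine the unpaired minimax rate up to logarithmic factors for all smoothness orders and all dimensions of the covariate and pseudo-label. This rate has an elbow when the calibration smoothness equals half the covariate dimension. It also has a regime governed by collisions between pseudo-labeled observations. A spectral version of RTC attains it whenever supervised regression does not.

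## 1 Introduction

Accurate responses and machine-generated pseudo-labels often come from different sources. A cohort may have been labeled before a scoring model existed, and the images or notes that the model reads may not have been kept. Both samples then record the same covariates, but a pseudo-label can never be compared with its response.

Let $X\in[0,1]^d$ be a covariate, $Y\in\mathbb R$ a response, and $\widetilde Y\in[0,1]^k$ a vector of pseudo-labels. For $k=1$, Su et al. (2026) estimate $f^*(x)=\mathbb E(Y\mid X=x)$ from two independent i.i.d. samples,
$$\mathcal L=\{(X_i,Y_i,\widetilde Y_i)\}_{i=1}^{N_\ell},\qquad \mathcal U=\{(X_j,\widetilde Y_j)\}_{j=1}^{N_u}.$$
Their estimator, wPPRC, builds on Xia and Wainwright (2024). It fits the calibration function $\mu^*=\mathbb E(Y\mid X,\widetilde Y)$ on $\mathcal L$ and then regresses the calibrated pseudo-labels on $X$. When $\mu^*$ is smooth enough, it beats the supervised minimax rate.

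Their Table 3 compares five observation structures, but there are six. The labeled sample may or may not contain $\widetilde Y$, and the additional sample may be absent, contain $X$, or contain $(X,\widetilde Y)$. They show that the four structures without additional pseudo-labels are held to the supervised rate. The structure left out is
$$(\mathcal L_{XY},\mathcal U),\qquad \mathcal L_{XY}=\{(X_i,Y_i)\}_{i=1}^{N_\ell}.$$
We call it *unpaired*, and ask how much of the gain survives in it.

Unpaired data do not identify $\mu^*$, but they do identify the operator $(\mathcal T\mu)(x)=\mathbb E\{\mu(X,\widetilde Y)\mid X=x\}$. Call $\mu$ a *bridge* if
$$\mathcal T\mu=f^*. \tag{1.1}$$
The calibration function is one bridge, and there may be much smoother ones. Suppose, for example, that $\widetilde Y$ is a fresh draw from the law of $Y$ given $X$. Then $\mu^*(x,\tilde y)=f^*(x)$ is as rough as the target, whereas $\mu(x,\tilde y)=\tilde y$ is a linear bridge. The identity $\mu^*=f^*$ holds for every fixed generator whose only inputs are $X$ and an independent random seed.

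Equations like (1.1) appear in two bodies of work. Instrumental-variable methods solve them for $\mu$, usually under conditions on the spectrum of $\mathcal T$ (Newey and Powell, 2003). Self-supervised methods use the range of $\mathcal T$ as a feature space (Lee et al., 2021; Zhai et al., 2024). We take the order of our two steps from this work. We assume no smoothness of the law of $\widetilde Y$ given $X$, so $\mathcal T\mu$ may be arbitrarily rough when $\mu$ is not a bridge.

We answer three questions.

(i) *Does pairing improve the minimax rate?* In the model of Su et al., it does not. RTC attains their risk bound without pairs and without their logarithmic factors (Theorem 1 and Corollary 4.1).

(ii) *What is the unpaired rate under a bounded design density?* Up to logarithmic factors, it is
$$N_\ell^{-r_{\rm out}}\wedge\big(N_\ell^{-r_{\rm avg}}+N_u^{-r_{\rm out}}+N_u^{-r_{\rm col}}\big),$$
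where $r_{\rm out}$ is the supervised exponent and the other two are given in (3.1) (Theorems 2 and 3). The exponent $r_{\rm avg}$ always exceeds the exponent for estimating $\mu^*$ from triples.

(iii) *Can conditionally independent pseudo-labels help?* Given a smooth bridge, they yield the same minimax rates. However, no calibration function fitted on $\mathcal L$ alone has worst-case squared conditional bias below the supervised rate (Proposition 4).

Section 2 constructs the estimators and Section 3 bounds their risks. Section 4 gives lower bounds and comparisons, Section 5 discusses earlier methods, and Section 6 closes. All proofs are in the Supplementary Material (SM).

**Notation.** Throughout, $N_u\ge N_\ell\ge2$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed class parameters. The symbols $\vee$ and $\wedge$ denote maximum and minimum. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_X$ is the $L^2(P_X)$ norm, and $A^+$ is the pseudoinverse of $A$.

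## 2 Estimation Without Pairing

Fix smoothness orders $\beta_{\rm in},\beta_{\rm out}>0$ and put $q=\lceil\beta_{\rm in}\vee\beta_{\rm out}\rceil$. The *level-$l$ space* on a unit cube consists of the functions that are polynomials of degree below $q$ in each variable on every dyadic cube of side $2^{-l}$. We use its Lebesgue-orthonormal basis of rescaled tensor Legendre polynomials. Write $e(x)\in\mathbb R^J$ for the level-$j$ basis on $[0,1]^d$, and $\psi_l(x,\tilde y)\in\mathbb R^{K_l}$ for the level-$l$ basis on $[0,1]^{d+k}$. Thus $J\asymp2^{jd}$ and $K_l\asymp2^{l(d+k)}$.

**Definition 1 (Forster–Warmuth regression).** Given features $\phi(x)\in\mathbb R^D$ and data $(X_i,V_i)$, let $\Phi=\sum_i\phi(X_i)\phi(X_i)^\top$. The FW fit is
$$\widehat g(x)=\big[1-\phi(x)^\top\{\Phi+\phi(x)\phi(x)^\top\}^+\phi(x)\big]^2\,\phi(x)^\top\Phi^+\sum_i\phi(X_i)V_i .$$

This shrunken least-squares fit is due to Forster and Warmuth (2002). It is linear in the responses.

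### 2.1 Two-Step Construction

Fix levels $j$ and $l$.

- **Step 1: Regression on $X$.** Using $\mathcal U$, compute the FW fit of each coordinate of $\psi_l(X,\widetilde Y)$ on $e(X)$. Collect the fits in $\widehat\phi(x)\in\mathbb R^{K_l}$.
- **Step 2: Calibration.** Using $\mathcal L_{XY}$, compute the FW fit of $Y$ on $\widehat\phi(X)$. Call it $\widehat f_{\rm RTC}$.

Individual coordinates of $\widehat\phi$ may estimate $\mathcal T\psi_l$ badly. By linearity, however, the combination that approximates a bridge is accurate, and Step 2 needs only one accurate combination.

### 2.2 Reducing the Features by Spectral Thresholding

Under a bounded density, most directions in this feature space are weak and can be discarded. Fix $L\le j$ and thresholds $t_0,\dots,t_L>0$.

- **Step 1: Feature selection.** Let $\widehat A_{l,1}$ and $\widehat A_{l,2}$ be the averages of $e(X)\psi_l(X,\widetilde Y)^\top$ over two disjoint subsamples of $\mathcal U$, each of size $\lfloor N_u/2\rfloor$. Set
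$$\widehat G_l=\tfrac12\big(\widehat A_{l,1}\widehat A_{l,2}^\top+\widehat A_{l,2}\widehat A_{l,1}^\top\big).$$
Let $\widehat S_l$ be spanned by the eigenvectors of $\widehat G_l$ with eigenvalue above $t_l$, and put $\widehat S=\widehat S_0+\dots+\widehat S_L$.
- **Step 2: Calibration.** Let $\widehat\Sigma$ be the average of $e(X)e(X)^\top$ over $\mathcal U$. Using $\mathcal L_{XY}$, compute the FW fit of $Y$ on the features $e(X)^\top\widehat\Sigma^+v$, with $v$ in a basis of $\widehat S$. Clip it to $[-B,B]$, where $B$ bounds $|f^*|$, and call it $\widehat f_{\rm sRTC}$.

## 3 Risk Bounds for RTC Estimators

Let $C^\beta(B)$ be the Hölder ball of radius $B$ on a unit cube. Its norm is the sum of the sup norms of the derivatives up to order $\lceil\beta\rceil-1$ and the $(\beta+1-\lceil\beta\rceil)$-Hölder seminorms of the highest ones. Fix $B,\sigma>0$ and $\Lambda\ge2$.

**Assumption 1 (Smooth target).** $f^*\in C^{\beta_{\rm out}}(B)$, and $\mathbb E(Y^2\mid X)\le B^2+\sigma^2$.

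**Assumption 2 (Smooth bridge).** Some $\mu\in C^{\beta_{\rm in}}(B)$ satisfies (1.1) $P_X$-almost surely.

**Assumption 3 (Regular design).** $(X,\widetilde Y)$ has a density at most $\Lambda$, and the density of $X$ is at least $1/\Lambda$.

Let $\mathcal Q$ be the class of laws satisfying Assumptions 1 and 2. We use two subclasses.

- In $\mathcal P$, we have $\mu^*\in C^{\beta_{\rm in}}(B)$, and $Y-\mu^*(X,\widetilde Y)$ is $\sigma$-sub-Gaussian given $(X,\widetilde Y)$. For $k=1$, this is the model of Su et al.
- In $\mathcal Q^\perp$, the variables $Y$ and $\widetilde Y$ are independent given $X$.

The subscript "reg" on a class adds Assumption 3. Write $\mathcal R(\widehat f)=\mathbb E\|\widehat f-f^*\|_X^2$ and
$$r_{\rm in}=\frac{2\beta_{\rm in}}{2\beta_{\rm in}+d+k},\qquad r_{\rm out}=\frac{2\beta_{\rm out}}{2\beta_{\rm out}+d},\qquad r_x=\frac{2\beta_{\rm in}}{2\beta_{\rm in}+d}.$$

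### 3.1 Arbitrary Designs

**Theorem 1 (Risk of RTC).** *Take $2^j\asymp N_u^{1/(2\beta_{\rm out}+d)}$ and $2^l\asymp N_\ell^{1/(2\beta_{\rm in}+d+k)}$. Then, uniformly over $\mathcal Q$,*
$$\mathcal R(\widehat f_{\rm RTC})\lesssim N_\ell^{-r_{\rm in}}+N_u^{-r_{\rm out}}.$$

Su et al. obtain this bound, with logarithmic factors, from paired data over the smaller class $\mathcal P$.

### 3.2 Regular Designs

Define the averaging and collision exponents
$$r_{\rm avg}=r_x\wedge\frac{2\beta_{\rm in}+k}{2\beta_{\rm in}+d+2k},\qquad r_{\rm col}=\frac{4}{(d+k)/\beta_{\rm in}+d/\beta_{\rm out}}. \tag{3.1}$$
We always have $r_{\rm avg}>r_{\rm in}$, and $r_{\rm avg}=r_x$ exactly when $\beta_{\rm in}\le d/2$.

Put $\widetilde N_u=N_u/\log(2N_u)$. Put $\widetilde N_\ell=N_\ell/\log^5(2N_\ell)$ if $\beta_{\rm in}=d/2$, and $\widetilde N_\ell=N_\ell$ otherwise. Let
$$\delta^2=\widetilde N_\ell^{-r_{\rm avg}}+\widetilde N_u^{-r_{\rm out}}+\widetilde N_u^{-r_{\rm col}}.$$
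For $a>0$, let $\operatorname{lev}(a)$ be the smallest integer $l\ge0$ with $2^{-la}\le\delta$.

**Theorem 2 (Risk of spectral RTC).** *Suppose $\beta_{\rm in}\ge\beta_{\rm out}$. Take $j=\operatorname{lev}(\beta_{\rm out})$ and $L=\operatorname{lev}(\beta_{\rm in})$. Let $l_*=L$ if $\beta_{\rm in}\le d/2$, and $l_*=\operatorname{lev}(\beta_{\rm in}+k/2)$ otherwise. For a sufficiently large constant $C_0$, set*
$$t_l=\frac{\delta^2\,4^{l\beta_{\rm in}}}{(1+|l-l_*|)^4}+C_0\eta_l,\qquad \eta_l=\frac{J+\sqrt{JK_l}}{\widetilde N_u}.$$
*Then $\mathcal R(\widehat f_{\rm sRTC})\lesssim\delta^2$, uniformly over $\mathcal Q_{\rm reg}$.*

The number of basis functions $K_L$ may far exceed $N_u$. This is possible because $\widehat G_l$ multiplies two independent estimates, which makes $\eta_l$ depend on $K_l$ only through $\sqrt{JK_l}$.

## 4 Minimax Bounds and Comparisons

For a class $\mathcal C$, let $\mathfrak M_{\rm Un}(\mathcal C)$ and $\mathfrak M_{\rm Pair}(\mathcal C)$ denote $\inf_{\widehat f}\sup_{\mathcal C}\mathcal R(\widehat f)$ over estimators based on $(\mathcal L_{XY},\mathcal U)$ and $(\mathcal L,\mathcal U)$, respectively. Set
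$$\rho=N_\ell^{-(r_{\rm in}\vee r_{\rm out})}+N_u^{-r_{\rm out}},\qquad \rho_{\rm reg}=N_\ell^{-r_{\rm out}}\wedge\big(N_\ell^{-r_{\rm avg}}+N_u^{-r_{\rm out}}+N_u^{-r_{\rm col}}\big).$$

**Theorem 3 (Minimax lower bounds).** *For all $d,k\ge1$ and $\beta_{\rm in},\beta_{\rm out}>0$:*

*(i) $\mathfrak M_{\rm Pair}(\mathcal P)\gtrsim\rho$ and $\mathfrak M_{\rm Pair}(\mathcal Q^\perp)\gtrsim\rho$;*

*(ii) $\mathfrak M_{\rm Un}(\mathcal P_{\rm reg})\gtrsim\rho_{\rm reg}$ and $\mathfrak M_{\rm Pair}(\mathcal Q^\perp_{\rm reg})\gtrsim\rho_{\rm reg}$.*

For $k=1$, the first bound in (i) is Theorem 4 of Su et al. The two new exponents in (ii) can be understood as follows.

At scale $h$, a bridge has $h^{-(d+k)}$ free bumps of height $h^{\beta_{\rm in}}$. A bounded density forces $\mathcal T$ to average about $h^{-k}$ of them at each $x$. The operator can keep $h^{-d}$ directions at full height, or keep every direction at height $h^{\beta_{\rm in}+k/2}$. These two options give the two entries of $r_{\rm avg}$.

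Accuracy $\delta$ requires about $J$ covariate cells and $K_L$ joint cells. In the hardest family, the pseudo-labels in a covariate cell say nothing about the target there until one of its observations shares a joint cell with an observation from outside it. This requires $N_u^2\gtrsim JK_L$, which gives $r_{\rm col}$.

### 4.1 Minimax Optimality

Supervised regression has risk $\lesssim N_\ell^{-r_{\rm out}}$ over $\mathcal Q$ (Section S1). If $\beta_{\rm in}<\beta_{\rm out}$, then $\rho_{\rm reg}=N_\ell^{-r_{\rm out}}$. Since $\mathfrak M_{\rm Pair}\le\mathfrak M_{\rm Un}$, Theorems 1–3 give the following.

**Corollary 4.1.** *(i) For $\mathcal C\in\{\mathcal P,\mathcal Q^\perp,\mathcal Q\}$,*
$$\mathfrak M_{\rm Un}(\mathcal C)\asymp\mathfrak M_{\rm Pair}(\mathcal C)\asymp\rho.$$
*(ii) For the same classes, $\mathfrak M_{\rm Un}(\mathcal C_{\rm reg})$ is of order $\rho_{\rm reg}$ up to logarithmic factors. So are $\mathfrak M_{\rm Pair}(\mathcal Q^\perp_{\rm reg})$ and $\mathfrak M_{\rm Pair}(\mathcal Q_{\rm reg})$.*

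Under a regular design, a gain over supervised regression requires $r_{\rm avg}>r_{\rm out}$. This holds for *every* $k$ when $\beta_{\rm out}<\beta_{\rm in}\wedge(d/2)$. Table 1 lists the resulting regimes.

**Table 1.** Unpaired minimax rates under a regular design, omitting logarithms. Here $N_u\asymp N_\ell^\kappa$, $r_{\rm avg}>r_{\rm out}$, and $r_u=r_{\rm out}\wedge r_{\rm col}$.

| Regime | Rate | Attained by |
|---|---|---|
| $1\le\kappa\le r_{\rm out}/r_u$ | $N_\ell^{-r_{\rm out}}$ | supervised regression |
| $r_{\rm out}/r_u\le\kappa\le r_{\rm avg}/r_u$ | $N_u^{-r_u}$ | spectral RTC |
| $\kappa\ge r_{\rm avg}/r_u$ | $N_\ell^{-r_{\rm avg}}$ | spectral RTC |

When $(d+k)/\beta_{\rm in}>4+d/\beta_{\rm out}$, the first regime is a nondegenerate interval, so a polynomially larger pseudo-labeled sample can still be useless. For example, the application of Su et al. has $d=7$ covariates and 24 pseudo-label generators. Take $k=24$, $\beta_{\rm in}=2$ and $\beta_{\rm out}=1$. The exponent stays at $2/9$ until $\kappa=5/4$, then equals $8\kappa/45$, and levels off at $4/11$. By comparison, $r_{\rm in}=4/35$.

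### 4.2 The Order of the Steps and the Value of Pairing

On $\mathcal Q^\perp$, least-squares calibration targets $f^*$ itself. One might instead try to learn the bridge from the triples by some other method. The next result covers every such method.

**Proposition 4 (Calibrating first).** *Over all bounded functions $\widehat\mu(x,\tilde y)$ computed from $\mathcal L$ alone,*
$$\inf_{\widehat\mu}\sup_{\mathcal Q^\perp_{\rm reg}}\mathbb E\|\mathcal T\widehat\mu-f^*\|_X^2\gtrsim N_\ell^{-r_{\rm out}}.$$

The function $\mathcal T\widehat\mu$ is the population target of a regression of calibrated pseudo-labels on $X$. In the worst case, it is no better than a supervised estimate, however smooth the bridge is.

**Remark 1 (When pairing helps).** Consider the members of $\mathcal P$ whose design density lies in $[1/2,3/2]$, and reveal that density to the statistician. The minimax exponent is then $r_x\vee r_{\rm out}$ with pairing and $r_{\rm avg}\vee r_{\rm out}$ without it (Section S5). In this setting, pairing improves the exponent exactly when $\beta_{\rm in}>\beta_{\rm out}\vee(d/2)$. The paired upper bound is a standard undersmoothing calculation for partial means (cf. Newey, 1994), included for comparison.

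## 5 Connections With Existing Methods

**PAST and wPPRC.** Both methods need triples. Xia and Wainwright (2024) bound the risk of PAST through $\mathcal T\widehat\mu-f^*$ and note that this can be much smaller than $\widehat\mu-\mu^*$. Proposition 4 bounds the population norm of that quantity from below on $\mathcal Q^\perp_{\rm reg}$.

**Instrumental Variables.** Basic RTC is an FW version of two-sample two-stage least squares (Klevmarken, 1982) with series features (Newey and Powell, 2003). Recent rate theory concerns the structural function and assumes link conditions on the operator (Meunier et al., 2024; Shen et al., 2025). Kim et al. (2025) also give a lower bound for the projected error when the operator is known. Meunier et al. remark that lower bounds involving both sample sizes are largely missing. Our bounds match in both sample sizes for the projected target, with no link or identification condition.

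**Self-Supervised Features.** Lee et al. (2021) regress an auxiliary variable on the input and fit a linear predictor on the result. Zhai et al. (2024) assume that the target lies in the range of a known conditional expectation operator with a bounded kernel. They use its leading eigenspace and a trace bound to obtain an estimation term of order $N_\ell^{-1/2}$. We apply that trace argument at each spatial scale of an unknown operator.

**Cross Moments and Bipartite Models.** Schur et al. (2026) use products of independent moment estimates to remove bias in unpaired linear models with many instruments. Florescu and Perkins (2016) use diagonal deletion in bipartite block models, where the critical number of edges is the geometric mean of the two vertex counts. Our collision family embeds such a model in a Hölder regression problem.

## 6 Conclusion

In the Hölder calibration model, the minimax gain from pseudo-labels comes from the existence of a smooth bridge. It does not require joint observation of label and pseudo-label, or even conditional dependence between them. Under a bounded density, averaging improves the labeled-sample term, while collisions can limit the use of the larger sample.

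Three matters are not settled here. (1) The logarithmic factors in Theorem 2 may be removable. (2) Our tuning uses the class parameters, and we have not analyzed data-driven choices. (3) We keep $\sigma$ fixed, and pairing should be worth more as $\sigma\to0$.

## Supplementary Material

Write $n=N_\ell$, $N=N_u$, $\widetilde N=\widetilde N_u$, $Z=\widetilde Y$, $\beta=\beta_{\rm in}$, $\gamma=\beta_{\rm out}$ and $f=f^*$.

### S1 Preliminaries and Proof of Theorem 1

For $a\in\{\beta,\gamma\}$, Taylor's theorem places every function in $C^a(B)$ within $C2^{-la}$ of the level-$l$ space in sup norm. The spaces are nested.

We use the following theorem of Forster and Warmuth (2002), in the form given by Mourtada et al. (2022, equations (4) and (9), and Theorem A). Let $g=\mathbb E(V\mid X)$ and suppose $\mathbb E(V^2\mid X)\le b^2$. For any law of $X$, the FW fit on $D$ features from $n_0$ i.i.d. observations satisfies
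$$\mathbb E\|\widehat g-g\|_X^2\le\inf_{\theta}\|\theta^\top\phi-g\|_X^2+8b^2D/n_0. \tag{S1}$$
Taking $V=Y$, $\phi=e$ and $2^j\asymp n^{1/(2\gamma+d)}$ gives the supervised bound $n^{-r_{\rm out}}$.

*Proof of Theorem 1.* Let $\mu$ be a smooth bridge, and choose $\mu_l=\theta^\top\psi_l$ with $\|\mu_l-\mu\|_\infty\lesssim2^{-l\beta}$. By linearity, $\theta^\top\widehat\phi$ is the FW fit of the bounded response $\mu_l(X,Z)$ on $e(X)$. Its regression function $\mathcal T\mu_l$ is within $C2^{-l\beta}$ of $f$. Hence (S1) gives
$$\mathbb E\|\theta^\top\widehat\phi-f\|_X^2\lesssim4^{-l\beta}+4^{-j\gamma}+J/N.$$
Now apply (S1) to Step 2, conditionally on $\mathcal U$:
$$\mathcal R(\widehat f_{\rm RTC})\lesssim4^{-l\beta}+K_l/n+4^{-j\gamma}+J/N.$$
The stated levels give the result. ∎

### S2 Proof of Theorem 2

The estimator is clipped, so we may assume that $\delta$ is below a small constant. Then $L\le j$, $J\asymp\delta^{-d/\gamma}$ and $K_L\asymp\delta^{-(d+k)/\beta}$. The definition of $\delta$ gives
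$$J/\widetilde N\lesssim\delta^2,\qquad \sqrt{JK_L}\lesssim\widetilde N. \tag{S2}$$
Let $\Sigma=\mathbb E\,ee^\top$, $A_l=\mathbb E\,e\psi_l^\top$ and $G_l=A_lA_l^\top$. By Assumption 3, $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$ and $\mathbb E\,\psi_l\psi_l^\top\preceq\Lambda I$. Also, $\|e\|^2\lesssim J$. At each point, $\psi_l$ has at most $q^{d+k}$ nonzero entries, each of size $\lesssim\sqrt{K_l}$.

**Step 1: Block structure and trace.** Assign each coordinate of $e$ and $\psi_l$ to the level-$l$ cube $Q\subset[0,1]^d$ that contains its support in $x$. Call a $J\times K_l$ matrix *block diagonal* if it links only coordinates assigned to the same cube. Each block has $J2^{-ld}$ rows. Every matrix $e(x)\psi_l(x,z)^\top$ is block diagonal.

For $x\in Q$, the nonzero part of $\psi_l(x,z)$ is the tensor product of a vector of squared norm $\lesssim2^{ld}$ and an orthonormal system in $z$. Therefore
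$$\int\psi_l(x,z)\psi_l(x,z)^\top dz\preceq C2^{ld}I_Q, \tag{S3}$$
where $I_Q$ projects onto the coordinates assigned to $Q$. We have $p(z\mid x)\le\Lambda^2$. Testing against unit vectors and using Cauchy–Schwarz gives
$$\|\mathcal T\psi_l(x)\|^2\lesssim2^{ld},\qquad \|\mathbb E\{e(X)V\}\|^2\le\Lambda\,\mathbb EV^2 \tag{S4}$$
for every square-integrable $V$. Take $V$ to be each coordinate of $\mathcal T\psi_l(X)$ and sum. This gives
$$\operatorname{tr}G_l\lesssim2^{ld}. \tag{S5}$$

**Step 2: Concentration.** We show that, with probability at least $1-C/N$, we have $\|\widehat\Sigma-\Sigma\|\lesssim\delta$ and, for all $l\le L$ and all unit vectors $v$,
$$|v^\top(\widehat G_l-G_l)v|\le\tfrac12v^\top G_lv+C_1\eta_l. \tag{S6}$$

We use the following consequence of the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $F$ be a random matrix with dimensions $\lesssim N^2$, such that $\|F\|\le b$ and $\|\mathbb EFF^\top\|\vee\|\mathbb EF^\top F\|\le\nu$. With probability at least $1-N^{-3}$, an average of at least $N/3$ independent copies lies within
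$$C\big(\sqrt{\nu/\widetilde N}+b/\widetilde N\big)$$
of $\mathbb EF$. By (S2), all matrices below have admissible dimensions, and we use this bound $O(N^2)$ times.

Fix $l$ and drop it from the notation. Put $E_r=\widehat A_r-A$ for $r=1,2$, and set $u=\sqrt{J/\widetilde N}$ and $w=\sqrt{JK}/\widetilde N$. Then $u\lesssim\delta$, $w\lesssim1$ and $\eta=u^2+w$. Let $\operatorname{col}(W)$ be the largest column norm of a matrix $W$.

Taking $F=ee^\top$, with $b,\nu\lesssim J$, gives the bound for $\widehat\Sigma$. Next take $F=e\psi^\top$, for which $\nu\lesssim J+K$, and each of its columns, for which $\nu\lesssim J$. In both cases $b\lesssim\sqrt{JK}$, so
$$\|E_1\|\lesssim\sqrt{(J+K)/\widetilde N}+w,\qquad \operatorname{col}(E_1)\lesssim u+w. \tag{S7}$$

Now let $W$ be a fixed block-diagonal matrix and take $F=W\psi e^\top$. The sparsity of $\psi$ gives $b\lesssim\operatorname{col}(W)\sqrt{JK}$. Also $\mathbb EFF^\top\preceq CJ\|W\|^2I$. Since $WI_Q$ has rank at most $J2^{-ld}$, (S3) gives, for $x\in Q$,
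$$\int\|W\psi(x,z)\|^2dz\lesssim2^{ld}\operatorname{tr}(WI_QW^\top)\le J\|W\|^2.$$
The joint density is at most $\Lambda$, so $\mathbb EF^\top F=\mathbb E\|W\psi\|^2ee^\top\preceq CJ\|W\|^2I$ as well. Thus
$$\|WE_r^\top\|\lesssim\|W\|u+\operatorname{col}(W)\,w. \tag{S8}$$

We apply (S8) in two ways. First, $U=(G^{1/2})^+A$ is block diagonal, with $\|U\|\le1$ and $A=G^{1/2}U$. Hence $\|UE_r^\top\|^2\lesssim(u+w)^2\lesssim\eta$. Second, condition on the first subsample and take $W=E_1$, $r=2$. With (S7), this gives
$$\|E_1E_2^\top\|\lesssim u^2+w+wu+(u+w)w\lesssim\eta.$$
Finally,
$$v^\top(\widehat G-G)v=v^\top AE_1^\top v+v^\top AE_2^\top v+v^\top E_1E_2^\top v,$$
and
$$|v^\top AE_r^\top v|\le\|G^{1/2}v\|\,\|UE_r^\top\|\le\tfrac14v^\top Gv+\|UE_r^\top\|^2.$$
This proves (S6). From now on we work on this event and take $C_0\ge2C_1$.

**Step 3: Dimension.** For a unit vector $v\in\widehat S_l$, (S6) gives $t_l<\frac32v^\top G_lv+t_l/2$, so $v^\top G_lv>t_l/3$. Hence $\dim\widehat S_l$ is at most $\operatorname{rank}G_l\le K_l$, and at most $3\operatorname{tr}G_l/t_l$. By (S5),
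$$\dim\widehat S\lesssim\sum_{l=0}^L\min\big\{2^{l(d+k)},\ \delta^{-2}2^{l(d-2\beta)}(1+|l-l_*|)^4\big\}.$$

- If $2\beta<d$, the second entries sum to $O(\delta^{-2}2^{L(d-2\beta)})=O(\delta^{-d/\beta})$.
- If $2\beta=d$, they sum to $O(\delta^{-2}(L+1)^5)$, and $L+1\lesssim\log(2n)$.
- If $2\beta>d$, use the first entry for $l\le l_*$ and the second for $l>l_*$. Both sums are $O(2^{l_*(d+k)})=O(\delta^{-(d+k)/(\beta+k/2)})$.

In each case the power of $\delta$ is $2-2/r_{\rm avg}$. Since $\delta^{-2/r_{\rm avg}}\le\widetilde N_\ell$, we obtain $\dim\widehat S\lesssim n\delta^2$.

**Step 4: Approximation.** Let $\Pi_l$ be the orthogonal projection onto $\widehat S_l$. For a unit vector $v\perp\widehat S_l$, (S6) gives $v^\top G_lv\le3t_l$. Thus $\|(I-\Pi_l)A_l\|\le\sqrt{3t_l}$.

Telescope the Taylor approximations of the bridge. This gives vectors with $\|\theta_l\|\lesssim2^{-l\beta}$ and $\|\mu-\sum_{l\le L}\theta_l^\top\psi_l\|_\infty\lesssim\delta$. Also choose $a$ with $\|f-a^\top e\|_\infty\lesssim\delta$, so that $\|a\|\lesssim1$. Since $\mathbb E(e\mu)=\mathbb E(ef)$, (S4) gives $\|\Sigma a-\sum_lA_l\theta_l\|\lesssim\delta$.

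Put $v=\sum_l\Pi_lA_l\theta_l\in\widehat S$. Then
$$\|v-\Sigma a\|\lesssim\delta+\sum_l2^{-l\beta}\sqrt{t_l}\lesssim\delta+u+\Big(\frac{\sqrt J}{\widetilde N}\Big)^{1/2}\sum_{l=0}^L2^{l\{(d+k)/4-\beta\}}.$$
If $d+k>4\beta$, the last term is $\lesssim2^{-L\beta}(\sqrt{JK_L}/\widetilde N)^{1/2}\lesssim\delta$, by (S2). Otherwise it is at most $(L+1)J^{-1/4}u\lesssim\delta$, because $J\ge2^L$.

For small $\delta$ we have $\widehat\Sigma\succeq I/(2\Lambda)$. Hence
$$\|\widehat\Sigma^{-1}v-a\|\le2\Lambda\big(\|v-\Sigma a\|+\|\widehat\Sigma-\Sigma\|\,\|a\|\big)\lesssim\delta.$$
The span of the selected features therefore contains a function within $C\delta$ of $f$ in $L^2(P_X)$.

By (S1) and Step 3, the risk conditional on $\mathcal U$ is $\lesssim\delta^2$ on our event. The complementary event contributes $O(B^2/N)\lesssim\delta^2$. ∎

### S3 Proof of Theorem 3

**Responses.** Given a law of $(X,Z)$ and a function $\mu$ with $|\mu|\le\sigma/2$, put $f=\mathcal T\mu$. Let $Y\in\{-\sigma,\sigma\}$ have conditional mean given $(X,Z)$ equal to either $\mu(X,Z)$ (*type I*) or $f(X)$ (*type II*).

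Suppose $\mu\in C^\beta(B)$ and $f\in C^\gamma(B)$. Then type I lies in $\mathcal P$, by Hoeffding's lemma, and type II lies in $\mathcal Q^\perp$. The two types give the same law to the unpaired data. For part (ii), it therefore suffices to bound the *paired* risk for type II. The Kullback–Leibler (KL) divergence between two of these response laws is at most $C$ times the squared difference of their means.

**Testing bounds.** We use two standard reductions (Tsybakov, 2009, Chapter 2).

- *Assouad.* Let $f_s=\Delta\sum_{i=1}^Ms_i\chi_i$ for $s\in\{\pm1\}^M$. Suppose $P_X$ is fixed and the $\chi_i$ have disjoint supports, with $\|\chi_i\|_X^2\asymp1/M$. Suppose that changing one sign changes the law of the data by at most $1/2$ in total variation. Then the Bayes risk under uniform $s$ is $\gtrsim\Delta^2$. The data laws may be mixtures over laws with the same target. By Pinsker's inequality, KL divergence at most $1/2$ suffices.
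- *Fano.* Suppose at least $4^M$ targets are pairwise $\Delta$-separated in $\|\cdot\|_X$, and their data laws have pairwise KL divergences at most $M/4$. Then the minimax risk is $\gtrsim\Delta^2$.

**Geometry.** Fix integers $H,m\ge1$ and put $M=mH^d$. Partition $[0,1]^d$ into cubes $Q_a$, and $[0,1]^k$ into cubes $R_\nu$, all of side $1/H$. Let $Q_a'$ be the cube concentric with $Q_a$ of half its side. In $Q_a'$, place $m$ disjoint cubes $I_{ai}$ of side $(2H\lceil m^{1/d}\rceil)^{-1}$. Their volumes are at most $1/M$ and of that order.

We use three families of functions. Each consists of translated and dilated copies of one fixed smooth function bounded by one.

- $\varphi_a$ is supported inside $Q_a$ and equals one on $Q_a'$.
- $\chi_{ai}$ is supported inside $I_{ai}$ and equals one at its center.
- $\zeta_\nu$ is supported inside $R_\nu$ and equals one at its center, with $\int\zeta_\nu=0$ and $\int\zeta_\nu^2=c_\zeta H^{-k}$.

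A sum of disjoint copies at scale $h\le1$, with coefficients bounded by $\Delta$, has $C^a$ norm $\lesssim\Delta h^{-a}$.

In Steps 1–4, $X$ is uniform. For arrays $\omega$ and $\theta$ bounded by one, set
$$p(z\mid x)=1+\tfrac12\sum_{a,i,\nu}\omega_{ai\nu}\chi_{ai}(x)\zeta_\nu(z),\qquad \mu(x,z)=\epsilon\sum_{a,\nu}\theta_{a\nu}\varphi_a(x)\zeta_\nu(z). \tag{S9}$$
This density lies in $[1/2,3/2]$, and direct integration gives
$$f=\frac{\epsilon c_\zeta}{2}\sum_{a,i}\Big(H^{-k}\sum_\nu\omega_{ai\nu}\theta_{a\nu}\Big)\chi_{ai}. \tag{S10}$$
All class constraints hold if $\epsilon$ is at most a small multiple of $H^{-\beta}$ and the coefficients of the $\chi_{ai}$ in $f$ are at most a small multiple of $M^{-\gamma/d}$. Below, $c$ is a sufficiently small constant.

**Step 1: Bridges that depend only on $x$.** Take $H=1$, let $Z$ be uniform and independent of $X$, and set $\mu=f=\Delta\sum_is_i\chi_i$. Put $\alpha=(\beta\vee\gamma)/d$, $M=\lceil n^{1/(2\alpha+1)}\rceil$ and $\Delta=cM^{-\alpha}$. Neighboring data laws have KL divergence $\lesssim n\Delta^2/M\le c^2$. Assouad's bound gives $n^{-(r_x\vee r_{\rm out})}$. If $\beta\le\gamma$, this already proves (ii).

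**Step 2: A fixed bridge.** In (S9), take $H=1$, $\theta=1$, $\epsilon=c$, $M=\lceil N^{d/(2\gamma+d)}\rceil$ and $\omega_i=cM^{-\gamma/d}s_i$. For either type, changing one sign costs KL divergence $\lesssim c^2M^{-1-2\gamma/d}\le c^2/N$ per observation. There are at most $2N$ observations. Assouad's bound gives $N^{-r_{\rm out}}$.

**Step 3: Hadamard designs.** Put
$$\alpha=\frac{\beta+k/2}{d+k}\vee\frac\gamma d.$$
Let $H$ be the smallest power of two with $H^{d+k}\ge n^{1/(2\alpha+1)}$. Take $m=H^k$, so that $M=H^{d+k}$. For each $a$, let $(\omega_{ai\nu})_{i,\nu}$ be the Sylvester–Hadamard matrix of order $m$. Set $\epsilon=c\sqrt m\,M^{-\alpha}\le cH^{-\beta}$. Then (S10) becomes
$$f_\theta=\frac{c\,c_\zeta}{2}M^{-\alpha}\sum_{a,i}(O\theta)_{ai}\chi_{ai}$$
for an orthogonal $M\times M$ matrix $O$. Both smoothness constraints hold on
$$\Theta=\{\theta:\|\theta\|_\infty\le1,\ \|O\theta\|_\infty\le1\}.$$

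Šidák's (1967) inequality states that every centered Gaussian vector $\xi$ satisfies $\mathbb P(\max_i|\xi_i|\le1)\ge\prod_i\mathbb P(|\xi_i|\le1)$. So $\Theta$ has standard Gaussian measure at least $0.68^{2M}$. Its volume is therefore at least $(2\pi)^{M/2}0.68^{2M}\ge1$. A ball of radius $\sqrt M/20$ has volume at most $(2\pi\mathrm e/400)^{M/2}\le4^{-M}$. A maximal $\sqrt M/20$-separated subset of $\Theta$ thus has at least $4^M$ points.

The corresponding targets are separated by a constant multiple of $cM^{-\alpha}$. The law of $(X,Z)$ does not depend on $\theta$, so the KL divergences are $\lesssim c^2nM^{-2\alpha}\le c^2M$. Fano's bound gives
$$n^{-2\alpha/(2\alpha+1)}=n^{-r_{\rm out}}\wedge n^{-(2\beta+k)/(2\beta+d+2k)}.$$

**Step 4: Collisions.** Assume $\beta>\gamma$. Put
$$\tau^2=n^{-r_{\rm out}}\wedge N^{-r_{\rm col}},\qquad H=\lceil4\tau^{-1/\beta}\rceil,\qquad m=\lceil\tau^{-d/\gamma}/H^d\rceil,\qquad \epsilon=c\tau.$$
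Then $\tau^{-d/\gamma}\le M\lesssim\tau^{-d/\gamma}$. For sign arrays $s$ and $\theta$, take $\omega_{ai\nu}=s_{ai}\theta_{a\nu}$. By (S10), $f_s=(\epsilon c_\zeta/2)\sum s_{ai}\chi_{ai}$, which does not depend on $\theta$. The class constraints hold. For each $s$, mix the law of the data over uniform $\theta$.

Let $s$ and $s'$ differ only at $(a,i)$, and consider first the $n+N$ pairs $(X,Z)$. Let $\mathcal E$ be the event that, for some $\nu$, both $I_{ai}\times R_\nu$ and $(Q_a\setminus I_{ai})\times R_\nu$ contain an observation. Since $\int\zeta_\nu=0$, the cube containing $Z$ is uniform and independent of $X$, for every $(s,\theta)$. A union bound gives
$$\mathbb P(\mathcal E)\le\frac{4N^2}{MH^{d+k}}\le4^{1-d-k}N^2\tau^{4/r_{\rm col}}\le\frac14.$$

Fix a configuration of pairs outside $\mathcal E$. Flip $s_{ai}$, together with every $\theta_{a\nu}$ for which $I_{ai}\times R_\nu$ is occupied. No factor of the likelihood changes: observations with $X\in I_{ai}$ see two flips, and all others see none. This operation permutes the values of $\theta$. The two mixture densities therefore agree outside $\mathcal E$, and their total variation distance is at most $1/4$.

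Given the pairs, the law of the type II responses depends on $s$ alone. Changing it from $s$ to $s'$ costs KL divergence $\lesssim n\epsilon^2/M\le c^2n\tau^{2+d/\gamma}\le c^2$, and hence total variation at most $1/4$. The triangle inequality and Assouad's bound give $\tau^2$.

The largest of the bounds in Steps 1–4 is $\gtrsim\rho_{\rm reg}$, which proves (ii).

**Step 5: Arbitrary designs.** Put $\alpha=\{\beta/(d+k)\}\vee(\gamma/d)$ and $m=H^k$. Take the smallest $H$ with $M=H^{d+k}\ge n^{1/(2\alpha+1)}$, and index the small cubes by $(a,\nu)$. Let $X$ be uniform on their centers, and let $Z$ be the center of $R_\nu$ when $X\in I_{a\nu}$. Set $\Delta=cM^{-\alpha}$ and $\mu=\Delta\sum s_{a\nu}\varphi_a\zeta_\nu$.

Then $\Delta\sum s_{a\nu}\chi_{a\nu}$ is a version of $\mathcal T\mu$. The class constraints hold, and the two types coincide. Neighboring data laws have KL divergence $\lesssim n\Delta^2/M\le c^2$. Assouad's bound gives $n^{-(r_{\rm in}\vee r_{\rm out})}$. Together with Step 2, this proves (i). ∎

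### S4 Proof of Proposition 4

Let $X$ be uniform. Take $H=1$, $M=\lceil n^{d/(2\gamma+d)}\rceil$ and $g_s=cM^{-\gamma/d}\sum_is_i\chi_i$. Let $\xi_1,\xi_2$ be smooth functions of $z$, bounded by one, with disjoint supports, zero integrals, and $\int\xi_1^2=\int\xi_2^2>0$.

Draw $s$ and $\iota\in\{1,2\}$ uniformly. Let $h(x)$ take independent uniform signs on the dyadic cubes of level $R$. Use type II responses with
$$p(z\mid x)=1+\tfrac14\big\{g_s(x)(\xi_1+\xi_2)(z)+h(x)\xi_\iota(z)\big\},\qquad \mu(x,z)=c\,\xi_{3-\iota}(z).$$
Then $f=bg_s$ with $b=\frac c4\int\xi_1^2$, and the law lies in $\mathcal Q^\perp_{\rm reg}$. Put $a_0(x)=\int\widehat\mu\,dz$ and $a_r(x)=\frac14\int\widehat\mu\,\xi_r\,dz$ for $r=1,2$. Then
$$\mathcal T\widehat\mu-f=a_0+(a_1+a_2-b)g_s+a_\iota h.$$

Let $X_0$ be an independent test point. Restrict to the event that $X_0,\dots,X_n$ lie in distinct level-$R$ cubes, and integrate out $h(X_1),\dots,h(X_n)$. On this event, $\mathcal L$ is distributed as in the model with $h=0$, and $(\iota,h(X_0))$ is uniform and independent of $(s,\mathcal L,X_0)$.

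Write $\mathbb E_0$ for expectation in that model and let $R\to\infty$. By monotone convergence, the worst-case risk is at least
$$\mathbb E_0\big[\{a_0+(a_1+a_2-b)g_s\}^2+(a_1^2+a_2^2)/2\big],$$
with all functions evaluated at $X_0$. Let $V=\operatorname{Var}_0\{g_s(X_0)\mid\mathcal L,X_0\}\le1$ and $a=a_1+a_2$. Conditioning on $(\mathcal L,X_0)$ bounds the last display below by
$$\mathbb E_0\big[V\{(a-b)^2+a^2/4\}\big]\ge b^2\,\mathbb E_0V/5.$$
Finally, $\mathbb E_0V$ is the Bayes risk for estimating $g_s$ when $h=0$. Neighboring data laws there have KL divergence $\lesssim c^2nM^{-1-2\gamma/d}\le c^2$. Assouad's bound gives $\mathbb E_0V\gtrsim n^{-r_{\rm out}}$. ∎

### S5 Proof of Remark 1

Steps 1 and 3 of Section S3 each use a single design density in $[1/2,3/2]$, and the two types coincide in Step 1. This gives both lower bounds. For the unpaired upper bound, use supervised regression, or simulate an arbitrarily large $\mathcal U$ and apply Theorem 2.

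For the paired upper bound, let $\Gamma=\mathbb E\,\psi_l\psi_l^\top\succeq I/2$ and
$$\widehat\theta=\Gamma^{-1}\frac1n\sum_{i=1}^n\psi_l(X_i,Z_i)Y_i,\qquad \widehat f=\widehat\theta^\top\mathcal T\psi_l.$$
The function $(\mathbb E\widehat\theta)^\top\psi_l$ is the $L^2(P_{X,Z})$ projection of $\mu^*$, and $\mathcal T$ is a contraction. The squared bias is thus $\lesssim4^{-l\beta}$. Since $\operatorname{Cov}(\widehat\theta)\preceq CI/n$, (S4) bounds the variance by $C2^{ld}/n$. Taking $2^l\asymp n^{1/(2\beta+d)}$ gives $n^{-r_x}$. Supervised regression covers the case $r_{\rm out}>r_x$. ∎

## References

Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. *Conference on Learning Theory*.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64, 76–102.

Kim, J., Meunier, D., Gretton, A., Suzuki, T. and Li, Z. (2025). Optimality and adaptivity of deep neural features for instrumental variable regression. arXiv:2501.04898.

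Klevmarken, N. A. (1982). Missing variables and two-stage least-squares estimation from more than one data set. Working paper, Industrial Institute for Economic and Social Research, Stockholm.

Lee, J. D., Lei, Q., Saunshi, N. and Zhuo, J. (2021). Predicting what you already know helps: Provable self-supervised learning. *NeurIPS*. arXiv:2008.01064.

Meunier, D., Li, Z., Christensen, T. and Gretton, A. (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.

Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2022). Distribution-free robust linear regression. *Mathematical Statistics and Learning*, 4. arXiv:2102.12919.

Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. *Econometric Theory*, 10.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica*, 71, 1565–1578.

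Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: Is causal inference possible? arXiv:2601.15254.

Shen, Z., Chen, Z., Meunier, D., Steinwart, I., Gretton, A. and Li, Z. (2025). Nonparametric instrumental variable regression with observed covariates. arXiv:2511.19404.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 626–633.

Su, J., Zhou, Y. and Huang, J. (2026). Prediction-powered regression via calibration: Beyond the supervised minimax benchmark. arXiv:2611.30976.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xia, E. and Wainwright, M. J. (2024). Prediction aided by surrogate training. arXiv:2412.09364.

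Zhai, R., Liu, B., Risteski, A., Kolter, Z. and Ravikumar, P. (2024). Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. *ICLR*. arXiv:2306.00788.
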